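\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\top}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The query complexity of non-separable optimization\\ and the limits of output caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many per-sample evaluations are needed to find an $\eps$-stationary point of a smooth objective $\cL(\theta)=F(Y(\theta))$, in which a known function $F$ couples the outputs of $N$ samples. Full-batch gradient descent uses $O(N\eps^{-2})$ evaluations. We show that the optimal number is $\sqrt N\eps^{-2}+N\eps^{-3/2}$. This holds up to absolute constants when the Jacobian of $Y$ is bounded in operator norm. When it is bounded in Frobenius norm, it holds up to a factor $\log^{1/4}(2N)$ provided $\log(2N)\le c\eps^{-2/3}$. The lower bounds cover all randomized algorithms and hold for convex $F$.

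We then show that the improvement over full-batch descent requires memory. An algorithm that can store only the parameters and a cache of the outputs gains at most a polylogarithmic factor in the worst case. Under the Frobenius bound, a cache that also holds a rank-$m$ sketch of the Jacobian gains a factor $\sqrt m$, until the optimal rate is reached.
\end{abstract}

\section{Introduction}
In spectral embedding, contrastive learning and distribution matching, the loss depends jointly on the outputs of all training samples. Such a loss has the form
\[
\cL(\theta)=F(Y(\theta)),\qquad \theta\in\R^s,\quad Y(\theta)\in\R^{N\times d},
\]
where row $i$ of $Y$ is the model output on sample $i$. The function $F$ is known, and the expensive operation is to run the model on a sample. For a separable sum, mini-batches provably reduce the number of such runs. Variance reduction reaches $\|\nabla\cL\|\le\eps$ with $O(N+\sqrt N\eps^{-2})$ evaluations \cite{spider}, against $O(N\eps^{-2})$ for full-batch descent, and this is optimal \cite{ptj}. For a coupled loss, even the gradient contribution of one sample depends on all $N$ outputs.

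The usual remedy is to keep old outputs in a cache \cite{krichene,xbm,specnet}. Li and Wu \cite{liwu} formulated this approach for general $F$. They proved local convergence with a constant step size, both for an ideal row-sampled gradient and for its cached surrogate. Their theorems assume a Kurdyka--\L{}ojasiewicz (KL) inequality and a Jacobian of full row rank, which forces $s\ge Nd$. They do not decide whether a mini-batch method can be guaranteed to need fewer evaluations than full-batch descent.

Results on composite optimization do not decide this either. For $F(N^{-1}\sum_i g_i(\theta))$, Zhang and Xiao \cite{zx1,zx2} obtain the separable rate. Writing a general $Y$ as such an average multiplies the Lipschitz constants by $\sqrt N$, which cancels the gain. Coupled compositional methods \cite{sox,msvr} require the outer function to be a sum. The closest complexity result that we know is that of Carmon, Jambulapati, Jin and Sidford \cite{ball}, who found the number of data passes needed to minimize the maximum of $N$ convex losses. Memory lower bounds in optimization were asked for in \cite{ws} and proved for nonsmooth convex problems in \cite{mssv}.

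We ask what the best possible cost is for a general smooth coupling, and what a cache must contain to attain it. With all smoothness constants equal to one, our contributions are as follows.
\begin{itemize}
\item We give an algorithm whose cache holds the outputs and a rank-$m$ sketch of the Jacobian. It stores $O(m(Nd+s))$ numbers and uses
\[
O\big(\sqrt N\eps^{-2}+N\eps^{-3/2}+N\eps^{-2}/\sqrt m\big)
\]
evaluations (Theorem~\ref{t:upper}). No convexity, rank or KL condition is needed.
\item We prove that the first two terms are necessary for every randomized algorithm, even when $F$ is convex (Theorems~\ref{t:lower} and~\ref{t:op}). Up to a logarithmic factor, non-separability therefore costs $\eps^{-3/2}$ passes over the data.
\item We prove that an algorithm with $mNd$ bits of memory needs $\widetilde\Omega(N\eps^{-2}/m^{3/2})$ evaluations when $Nd\ge\eps^{-2}$, on instances with $s\le Nd$ (Theorem~\ref{t:mem}). Full-batch descent is thus nearly optimal among all methods that use an output cache, whatever their sampling, refresh and step-size rules.
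\end{itemize}
For example, take $N=\eps^{-2}$ and $d=4$, and ignore logarithms. The complexity is $\eps^{-3}$ for separable losses and $\eps^{-7/2}$ for non-separable losses. It is $\eps^{-4}$ for non-separable losses when only the outputs can be cached.

Section~\ref{s:alg} describes the algorithm, and Section~\ref{s:upper} analyzes it. Sections~\ref{s:lower} and~\ref{s:mem} give the lower bounds without and with a memory restriction. Section~\ref{s:conc} lists open questions. The proofs are in the appendix.

\section{A stochastic gradient algorithm with a Jacobian cache}\label{s:alg}
\subsection{Background.}
After the parameters move a distance $r$, a cached output is wrong by order $r$. A gradient of accuracy $\eps$ can therefore be formed from it only while $r\lesssim\eps$, which is the length of one descent step. A first-order prediction of the output is wrong by order $r^2$, so it stays usable for $\eps^{-1/2}$ steps.

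We combine this prediction with the recursive estimator of SARAH and SPIDER \cite{sarah,spider} and with a streaming matrix sketch \cite{fd}. A first-order correction of the inner map is used for composite problems in \cite{zx2}, and learned corrections of stale embeddings appear in \cite{monath}.

\subsection{Setup.}
We identify $\R^{N\times d}$ with $\R^{Nd}$ and write $\|\cdot\|$ for the Euclidean norm. Let $J(\theta)\in\R^{Nd\times s}$ be the Jacobian of $Y$ and $J_i(\theta)\in\R^{d\times s}$ the block of sample $i$. Then
\[
\nabla\cL(\theta)=J(\theta)^\T\nabla F(Y(\theta)).
\]
A \emph{query} $(i,\theta)$ returns $Y_i(\theta)$ and $J_i(\theta)$. An algorithm knows $F$, may use randomness, chooses its queries adaptively, and may output any point. Only queries are counted. Evaluations of $F$ and $\nabla F$ are free.

\subsection{The algorithm.}
The parameters are a rank $m\ge1$, a batch size $b$ and a step length $\eta$. We use the Frequent Directions sketch \cite{fd}. It reads the rows of a matrix $A$ with $s$ columns once, stores $O(ms)$ numbers, and returns $B\in\R^{m\times s}$ such that
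\begin{equation}\label{e:fd}
0\le\|Ax\|^2-\|Bx\|^2\le\|A\|_\F^2\|x\|^2/m\qquad(x\in\R^s).
\end{equation}
The algorithm starts at $\theta_0=0$ and runs in epochs of $b$ steps. An epoch that begins at $\bar\theta=\theta_k$ first makes two passes over the data.
\begin{itemize}
\item The first pass computes $Y(\bar\theta)$ and the sketch of $J(\bar\theta)$. Let the columns of $Z$ be an orthonormal basis of the row space of the sketch.
\item The second pass computes $J(\bar\theta)Z$ and $v_k=\nabla\cL(\bar\theta)$.
\end{itemize}
We also allow $m=\infty$, meaning $Z=I$. During the epoch, the predicted outputs and the surrogate output gradient are
\[
\tilde Y(\theta)=Y(\bar\theta)+(J(\bar\theta)Z)Z^\T(\theta-\bar\theta),\qquad h_k=\nabla F(\tilde Y(\theta_k)).
\]
Each step is $\theta_{k+1}=\theta_k-\eta v_k/\|v_k\|$, with no move if $v_k=0$. After every step of the epoch except the last, draw a batch $\mathcal B_k$ of $b$ independent indices with probabilities
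\[
p_i=\frac{\|h_{k+1,i}\|^2}{2\|h_{k+1}\|^2}+\frac{\|h_{k+1,i}-h_{k,i}\|^2}{2\|h_{k+1}-h_k\|^2}.
\]
A fraction with zero denominator is replaced by $1/(2N)$. Then set
\begin{equation}\label{e:v}
v_{k+1}=v_k+\frac1b\sum_{i\in\mathcal B_k}\frac{J_i(\theta_{k+1})^\T h_{k+1,i}-J_i(\theta_k)^\T h_{k,i}}{p_i}.
\end{equation}
After $K$ steps in total, the output $\hat\theta$ is chosen uniformly from $\theta_0,\dots,\theta_{K-1}$. Its index can be drawn in advance.

\subsection{Examples.}
\begin{itemize}
\item For a separable sum $N^{-1}\sum_if_i$, take $Y_i=f_i/\sqrt N$ and $F(Y)=\sum_iY_i/\sqrt N$. Then $h_k$ is constant, the sampling is uniform, and the method is SPIDER.
\item For $b=1$ the sketch is never used. The method is normalized full-batch descent, computed in two passes as in \cite{gradcache}, with $O(Nd+s)$ stored numbers.
\end{itemize}

\section{Convergence analysis for the Jacobian cache}\label{s:upper}
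\subsection{Notation and standing assumptions.}
We assume $\cL(0)-\inf\cL\le\Delta$ and the following global bounds, with positive constants.
\begin{itemize}
\item[(A$_1$)] $\|\nabla F(Y)\|\le B_0$.
\item[(A$_2$)] $\|\nabla F(Y)-\nabla F(Y')\|\le L\|Y-Y'\|$.
\item[(A$_3$)] $\|J(\theta)\|_\F\le B_1$.
\item[(A$_4$)] $\|J(\theta)-J(\theta')\|_\F\le B_2\|\theta-\theta'\|$.
\end{itemize}
They imply that $\nabla\cL$ is Lipschitz with constant $\Lambda=LB_1^2+B_0B_2$.

An instance is \emph{normalized} if it satisfies these conditions with $B_0=L=B_1=B_2=\Delta=1$. It is \emph{balanced} if every entry of $Y$, and the gradient of every entry, is $(Nd)^{-1/2}$-Lipschitz. In the separable example, this says that each $f_i$ is $1$-Lipschitz and $1$-smooth.

An algorithm \emph{succeeds} on an instance if $\|\nabla\cL(\hat\theta)\|\le\eps$ with probability at least $1/2$. Let $\mathcal Q(N,\eps)$ be the smallest query budget with which, for all $d$ and $s$, some algorithm succeeds on every normalized instance.

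\begin{remark}
These are global versions of the first four assumptions of \cite{liwu}, with one change. That paper bounds the Frobenius norm of the whole tensor $\nabla^2Y$, which implies (A$_4$). We use (A$_4$) because it is the usual mean-squared smoothness condition in the separable case. Our upper bound holds under either version, while our lower bounds concern (A$_4$) as stated. We do not impose the rank and KL conditions of \cite{liwu}, so the lower bounds do not conflict with the rates proved there.
\end{remark}

\subsection{Main theorems and lemmas.}
The first lemma bounds the prediction error, and the second bounds the sampling error.

\begin{lemma}\label{l:cache}
If $\|\theta-\bar\theta\|\le r$, then $\|\tilde Y(\theta)-Y(\theta)\|\le B_1r/\sqrt m+B_2r^2/2$.
\end{lemma}

\begin{lemma}\label{l:var}
At every step, $\E\|v_k-J(\theta_k)^\T h_k\|^2\le2\Lambda^2\eta^2$.
\end{lemma}

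\begin{theorem}\label{t:upper}
Assume \textup{(A$_1$)--(A$_4$)}. Run $\lceil50\Lambda\Delta/(b\eps^2)\rceil$ epochs with
\[
\eta=\frac{\eps}{10\Lambda},\qquad b=\Big\lceil\min\Big\{\sqrt N,\ \sqrt m,\ \frac{5\Lambda}{\sqrt{\eps LB_1B_2}}\Big\}\Big\rceil .
\]
Then $\E\|\nabla\cL(\hat\theta)\|\le\eps$. The algorithm stores $O(m(Nd+s))$ real numbers between queries, and its number of queries is at most
\[
6N+300\Delta\max\Big\{\frac{\sqrt N\Lambda}{\eps^2},\ \frac{N\sqrt{LB_1B_2}}{\eps^{3/2}},\ \frac{N\Lambda}{\sqrt m\,\eps^2}\Big\}.
\]
In particular, $\mathcal Q(N,\eps)=O(\sqrt N\eps^{-2}+N\eps^{-3/2})$ for $\eps\le1$, and rank $m=\lceil\min\{N,1/\eps\}\rceil$ suffices.
\end{theorem}

\begin{remark}
Suppose the exact vector $\nabla F(Y(\theta_k))$ were supplied for free, as the ideal estimator of \cite{liwu} requires. The same proof with $b=\lceil\sqrt N\rceil$ then gives $O(N+\sqrt N\Lambda\Delta\eps^{-2})$ queries. The other two terms are the cost of tracking the outputs.
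\end{remark}

\section{The lower bound for arbitrary algorithms}\label{s:lower}
We build a chain of $T$ stages, each opened by a secret unit vector called its \emph{key}. When a stage becomes active, the outputs display a codeword. The function $F$ decodes the key from the codeword and pushes an auxiliary variable $z$ toward it. Once $z$ is aligned with the key, a separable term completes the stage. Any $N/20$ coordinates of the codeword are independent of the key, so each stage costs $\Omega(N)$ queries.

The coupling supplies only the first push, over a distance of about $\eps$. The rest of the stage has length about $\sqrt\eps$, which lets the outputs bend to the next codeword. Each stage lowers the objective by about $\eps^{3/2}$, so there is room for about $\eps^{-3/2}$ stages.

Chains of this type go back to \cite{cdhs,acdfsw}. Hiding one direction per block behind a radial map and a flat gate follows \cite{ptj}. Secret sharing by random linear codes is standard \cite{ccghv}. The new ingredients are the convex decoder and the two-scale mechanism that links it to the chain.

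\subsection{Notation and standing assumptions.}
From now on, $c$ and $C$ are positive absolute constants that may change between lines. Hessians are measured in operator norm. Fix a smooth nondecreasing $\gamma:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. On any Euclidean space put
\[
V(x)=\sqrt{1+\|x\|^2},\qquad\pi(x)=\nabla V(x)=x/V(x),\qquad\omega(x)=1-\gamma(\|x\|^2-1).
\]
The first and second derivatives of $V$, of $\omega$, and of $\langle u,\pi(\cdot)\rangle$ for $\|u\|\le1$ are bounded by $C$ in every dimension.

\paragraph{The chain.}
Let $q\ge2$, let $u_1,\dots,u_T\in\R^q$ be the keys, and let $x=(x_1,\dots,x_T)\in(\R^q)^T$. Define
\begin{gather*}
a_t=\langle u_t,\pi(x_t)\rangle,\qquad\Gamma(a)=\int_{-\infty}^a\gamma(10v-5)\,dv,\qquad\varphi(a)=\gamma(10a-7),\\
R_t=\varphi(a_t)+\sum_{j<t}(1-\varphi(a_j)),\qquad\chi_t=1-\gamma(3R_t),\qquad S_0=\sum_{t=1}^T\big(V(x_t)-K_0\Gamma(a_t)\big).
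\end{gather*}
Here $K_0$ is a sufficiently large absolute constant. The function $\chi_t$ indicates that $t$ is the first unfinished stage.

\paragraph{The decoder.}
A \emph{codebook} is a finite set $\mathcal W$ of vectors of norm at most $2$ and mutual distance at least $2/5$, with a unit vector $\kappa(w)\in\R^q$ as the \emph{label} of each $w\in\mathcal W$. For a sufficiently small absolute constant $c_0>0$, put
\[
\Phi(\zeta,y)=\sqrt{1+\|\zeta\|^2+\|y\|^2}-c_0\,\omega(\zeta)\sum_{w\in\mathcal W}\omega(10(y-w))\langle\kappa(w),\zeta\rangle .
\]

\paragraph{The objective.}
Let $0<\delta\le1/200$ and $\nu=c_0/12$. For $z\in\R^q$ define
\[
\beta_t(z)=\langle u_t,z\rangle-\tfrac12\sqrt{\nu^2\delta^2+\|z\|^2},\qquad
\psi(\beta)=\int_{-\infty}^\beta\gamma\Big(\frac v{\nu\delta}\Big)\big(1-\gamma(v-1)\big)\,dv .
\]
Choose vectors $w_t,e_t$ and a matrix $A$ such that
\begin{equation}\label{e:data}
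\|w_t\|,\ \|e_t\|,\ \|A\|_\op\le2,\qquad w_t+Ae_t\in\mathcal W,\qquad\kappa(w_t+Ae_t)=u_t .
\end{equation}
With a further vector variable $r$, set
\begin{align*}
S(x,z,r)&=S_0-10\sum_t\chi_t\,(2+a_t)\,\psi(\beta_t(z))+V\Big(r-\sum_t\chi_te_t\Big),\\
y(x,r)&=\sum_t\chi_tw_t+Ar,\qquad\qquad f=S+\delta\,\Phi(z/\delta,y).
\end{align*}
The variable $r$ is needed only in Section~\ref{s:mem}. A point \emph{hits} the key $u_t$ if $\langle u_t,\pi(x_t)\rangle\ge1/2$, or if $z\ne0$ and $\langle u_t,z\rangle\ge\|z\|/2$. Otherwise it \emph{misses} that key.

\paragraph{The instance.}
Let $d$ be a multiple of $4$ and $D=Nd/4\ge q$. Split the outputs into four blocks of length $D$, so that each sample owns $d/4$ coordinates of each block. Write $Y=(Y^0,Y^1,Y^2)\in\R^D\times\R^D\times\R^{2D}$, and take $\mathcal W\subset\R^{2D}$.

For $j\le D$, let $E_j\in\R^{D\times j}$ be the isometry that repeats each coordinate $\lfloor D/j\rfloor$ times, rescales, and pads with zeros. Its rows have squared norm at most $2j/D$. Given $\lambda>0$, put
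\begin{equation}\label{e:scale}
\alpha=\lambda\sqrt q,\qquad\rho=\lambda q/\delta,\qquad T=\lfloor1/(\lambda\rho)\rfloor .
\end{equation}
With $\theta=\rho\,(x,z,r)$, the instance is
\begin{equation}\label{e:inst}
\begin{gathered}
Y^0=\lambda\rho E_1S,\qquad Y^1=(\alpha/\delta)E_qz,\qquad Y^2=\alpha y,\\
F(Y)=E_1^\T Y^0+\alpha^2\,\Phi\big(E_q^\T Y^1/\alpha,\ Y^2/\alpha\big).
\end{gathered}
\end{equation}
The function $F$ depends on the codebook, but not on $u_t,w_t,e_t$ or $A$.

It suffices to construct instances that are normalized and balanced up to an absolute factor $C\ge1$. Indeed, $Y/C$ and $F(C\,\cdot)/C^3$ then form a normalized, balanced instance with objective $\cL/C^3$. Our gradient lower bounds have the form $c\lambda$. We fix $\lambda=C_*\eps$, with an absolute constant $C_*\ge2$ so large that they exceed $\eps$ after this rescaling.

\subsection{Main theorems and lemmas.}
The first four lemmas describe the geometry of the construction.

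\begin{lemma}\label{l:chain}
\textup{(i)} As functions of $a=(a_t)_t$ or of $x$, the $\chi_t$ have disjoint closed supports, and their gradients and Hessians are bounded by $C$. If no $a_j$ lies in $[0.7,0.8]$ and $t$ is the first index with $a_t<0.7$, then $\chi_t=1$ on a neighborhood.

\textup{(ii)} For each $B\ge5$ there is $c_B>0$, independent of $q$, such that $\|\pi(x_t)-\beta\nabla_{x_t}a_t\|\ge c_B$ whenever $a_t\le0.8$ and $5\le\beta\le B$.
\end{lemma}

\begin{lemma}\label{l:dec}
The function $\Phi$ is nonnegative and convex, with $\|\nabla\Phi\|\le2$ and $\|\nabla^2\Phi\|\le2$. If $w\in\mathcal W$ and $\|y-w\|\le1/10$, then
\[
\nabla_\zeta\Phi=\xi\zeta-c_0\omega(\zeta)\kappa(w),\qquad\xi\ge\frac1{2(3+\|\zeta\|)},
\]
and $\xi\le1$ when $\|\zeta\|\le1$.
\end{lemma}

\begin{lemma}\label{l:lock}
Under \eqref{e:data} the following hold.
\begin{itemize}
\item[(i)] $f(0)-\inf f\le CT$, $\|\nabla S\|\le C\sqrt T$ and $\|\nabla^2S\|\le C/\delta$.
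\item[(ii)] $\|\nabla f\|\ge c$ at every point that misses some key.
\item[(iii)] Near any point, $S$ and $y$ are unchanged if some of the keys missed by that point are replaced by zero. If $u_t$ is replaced by zero, then $\chi_j\equiv0$ for all $j>t$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:real}
Assume \eqref{e:data} and $T\ge1$. Suppose each coordinate of $y$ has gradient at most $C\rho/(\alpha\sqrt D)$ and Hessian at most $C\rho^2/(\alpha\sqrt D)$. Then \eqref{e:inst} is normalized and balanced up to an absolute factor, and $F$ is convex. Moreover, $\|\nabla\cL\|\ge c\lambda$ at every point that misses some key.
\end{lemma}

The next two lemmas bound what an algorithm can learn. Let $\mathcal U=\{\pm q^{-1/2}\}^q$. For $u$ uniform on $\mathcal U$, Hoeffding's inequality gives
\begin{equation}\label{e:hoef}
\Pr(\langle u,v\rangle\ge1/2)\le e^{-q/8}\qquad(\|v\|\le1).
\end{equation}

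\begin{lemma}\label{l:code}
Let $D\ge20$ and $1\le q\le D/10$. There are a set $\mathcal C_D\subset\{\pm D^{-1/2}\}^D$ of $2^{\lfloor D/2\rfloor}$ vectors at mutual distance at least $2/5$, and a map $\kappa:\mathcal C_D\to\mathcal U$, with the following property. For uniform $w\in\mathcal C_D$ and any set $I$ of at most $D/20$ coordinates, the signs of $(\kappa(w),w_I)$ are independent and uniform.
\end{lemma}

A random key $u$ with $N$ random \emph{shares} is \emph{$(n_0,p)$-hidden} if every procedure that adaptively reads at most $n_0$ shares, and then names a vector $v$ with $\|v\|\le1$, has $\Pr(\langle u,v\rangle\ge1/2)\le p$.

\begin{lemma}\label{l:hide}
Let $(u_t,w_{t,1},\dots,w_{t,N})$, $t\le T$, be independent and $(n_0,p)$-hidden. Let $F$ be fixed, and let each $Y_i$ be given by a formula in the keys and shares with two properties near every point.
\begin{itemize}
\item The formula is unchanged when missed keys are replaced by zero.
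\item It involves at most one share $w_{t,i}$, where $t$ is determined by the point and the keys. This also holds when some keys are zero.
\end{itemize}
Then the output of an algorithm with $Q<(n_0+1)T$ queries hits all keys with probability at most $2(Q+1)Tp$.
\end{lemma}

These lemmas give the main results of this section.

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ such that, whenever $0<\eps\le c$ and $\log(2N)\le c\eps^{-2/3}$,
\[
\mathcal Q(N,\eps)\ge c\Big(\frac{\sqrt N}{\eps^2}+\frac N{\eps^{3/2}\log^{1/4}(2N)}\Big).
\]
The bound already holds for balanced instances with $d\le4$ and convex $F$.
\end{theorem}

The first term is the separable bound of Peng, Tang and Jia \cite{ptj}. We include a short version of their argument because (A$_3$) also requires Lipschitz components. The logarithm in the second term comes from the Frobenius norm of $E_q$, and it disappears under the operator norm.

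\begin{theorem}\label{t:op}
Define $\mathcal Q_\op$ as $\mathcal Q$, with \textup{(A$_3$)} replaced by $\|J(\theta)\|_\op\le1$. For all $N\ge1$ and $0<\eps\le c$,
\[
c\big(\sqrt N\eps^{-2}+N\eps^{-3/2}\big)\le\mathcal Q_\op(N,\eps)\le C\big(\sqrt N\eps^{-2}+N\eps^{-3/2}\big).
\]
\end{theorem}

\section{The lower bound for algorithms with bounded memory}\label{s:mem}
We now place the codewords in the columns of a constant Jacobian block. The outputs no longer have to bend, so the stages can be much shorter. One pass reveals every codeword, but the algorithm cannot store them all. Each stage asks for a hash value of a randomly chosen column.

\subsection{Notation and standing assumptions.}
An \emph{$M$-bit algorithm} keeps a state in $\{0,1\}^M$ between queries. Each query, and the final output, is a function of the state. The next state is a function of the state and the exact answer. All these functions may also depend on $F$, on the query number and on an unlimited read-only random string. They need only be measurable. In particular, anything that can be recomputed from the state, such as the Gram matrix of cached outputs, uses no memory.

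Throughout the section, $d$ is a multiple of $4$ and
\begin{equation}\label{e:range}
0<\eps\le c,\qquad Nd\ge\eps^{-2},\qquad\log(Nd)\le m\le c\min\{N,1/\eps\},
\end{equation}
for a sufficiently small absolute constant $c$. With $D=Nd/4$, set
\[
q=\lceil40\log D\rceil,\qquad n=\lceil2\cdot10^6m\rceil,\qquad P=\lfloor N/(8n)\rfloor .
\]
By \eqref{e:range}, we may assume that $D$ exceeds any given absolute constant and that
\begin{equation}\label{e:par}
D\ge\lambda^{-2},\qquad200^2q\le n\le\min\{N/8,\ 1/(2\lambda)\},\qquad2D^3e^{-q/8}\le2^{-32}.
\end{equation}

A \emph{table} is a matrix $W\in\{\pm D^{-1/2}\}^{D\times n}$, with columns $w^1,\dots,w^n$. Each sample owns $d/4$ of its rows. A \emph{strategy} $\Sigma$ has one decision tree for each \emph{address} $l\in[D^2]$. The tree adaptively reads the rows of $P$ samples and returns a set $\Sigma(l,W)\subset\mathcal U$ of density at most $2^{-32}$.

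Given a map $\kappa_*:\mathcal C_D\times[D^2]\to\mathcal U$, we say that $\Sigma$ \emph{exposes} $w\in\mathcal C_D$ if there is a table $W$ such that $\kappa_*(w,l)\in\Sigma(l,W)$ for at least $D^2/16$ addresses $l$. Because $W$ is quantified here, the set of exposed codewords does not depend on the actual table.

\subsection{Main theorems and lemmas.}
The first lemma is a counting argument of the kind used for data structures by Miltersen \cite{milt}.

\begin{lemma}\label{l:hash}
There is a map $\kappa_*$ for which every strategy exposes at most $2^{D/4}$ codewords.
\end{lemma}

Fix such a map. The next lemma allows the strategy to depend on a summary $\sigma$ of the table.

\begin{lemma}\label{l:table}
Let $\Sigma_{\sigma,j}$ be strategies, where $j\in[n]$ and $\sigma$ takes at most $2^{nD/200}$ values. Let the columns of $W$ be independent and uniform on $\mathcal C_D$. Each of the following events has probability at least $31/32$:
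\begin{itemize}
\item[(i)] $\|W\|_\op\le2$;
\item[(ii)] for every $\sigma$, at most $1/8$ of the pairs $(j,l)$ satisfy $\kappa_*(w^j,l)\in\Sigma_{\sigma,j}(l,W)$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{t:mem}
Assume \eqref{e:range}. There are a dimension $s\le Nd$ and a convex $F$ with the following property. Every $mNd$-bit algorithm that succeeds on all normalized, balanced instances with this $s$ and $F$ needs at least
\[
\frac{c\,N}{\eps^2\,m^{3/2}\sqrt{\log(Nd)}}
\]
queries.
\end{theorem}

\begin{corollary}\label{c:mem}
Let $d$ be a multiple of $4$, $Nd\ge\eps^{-2}$ and $X=\min\{N,1/\eps\}$. Suppose $X$ grows faster than every power of $\log(Nd)$. Consider algorithms that succeed on all normalized instances with $s\le Nd$.
\begin{itemize}
\item[(i)] With $O(Nd+s)$ words of $\operatorname{polylog}(Nd)$ bits, at least $N\eps^{-2}/\operatorname{polylog}(Nd)$ queries are needed.
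\item[(ii)] With $O(\sqrt N\eps^{-2}+N\eps^{-3/2})$ queries, $\Omega\big(Nd\,(X/\log(Nd))^{1/3}\big)$ bits are needed.
\end{itemize}
\end{corollary}

Part (i) covers the cached surrogate of \cite{liwu} at this word length. It still applies after adding momentum, adaptive steps, importance sampling, or a bounded number of parameter and output snapshots. For separable sums there is no such obstruction, since SPIDER stores $O(s)$ numbers.

\begin{remark}\label{r:gap}
We have not determined the exact dependence on $m$. Theorem~\ref{t:upper}, which counts real numbers, gains a factor $m^{1/2}$. Theorem~\ref{t:mem}, which counts bits, allows a gain of about $m^{3/2}$. The extra factor comes from $P\asymp N/n$, and this choice cannot in general be improved in Lemma~\ref{l:table}. When $\binom ng$ divides $N$, coded caching \cite{mn} stores fewer than $nD/(g+1)$ bits and recovers any column from $gN/n$ samples.
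\end{remark}

\section{Conclusion}\label{s:conc}
Mini-batch methods can improve on full-batch descent for every smooth coupling. Up to logarithms, the best worst-case gain is the factor $\min\{\sqrt N,\eps^{-1/2}\}$. A cache of first-order information attains this gain, while a cache of the size of the outputs attains almost none of it.

The exact exponent in Remark~\ref{r:gap} remains open. Our hard couplings are also built from codes and have large third derivatives. Structured couplings, such as pairwise or Gram losses, may admit better rates, and it would be useful to characterize those for which an output cache suffices. We have not tested the algorithm numerically. Its running time also includes one evaluation of $\nabla F$ and $O(m(Nd+s))$ operations per step, as well as the cost of sketching.

\appendix
\section{Proofs and Detailed Derivations}

\subsection{Proof of Lemma \ref{l:cache}.}
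Write $x=\theta-\bar\theta$. The sketch annihilates $(I-ZZ^\T)x$, so \eqref{e:fd} and (A$_3$) give $\|J(\bar\theta)(I-ZZ^\T)x\|\le B_1r/\sqrt m$. By (A$_4$), $\|Y(\theta)-Y(\bar\theta)-J(\bar\theta)x\|\le B_2r^2/2$. Add the two bounds. \qed

\subsection{Proof of Lemma \ref{l:var}.}
The error is zero at the start of an epoch. Within an epoch $\tilde Y$ is $B_1$-Lipschitz, so $\|h_{k+1}-h_k\|\le LB_1\eta$. The numerator in \eqref{e:v} equals
\begin{equation}\label{e:split}
(J_i(\theta_{k+1})-J_i(\theta_k))^\T h_{k+1,i}+J_i(\theta_k)^\T(h_{k+1,i}-h_{k,i}).
\end{equation}
It vanishes when $p_i=0$. Hence, conditionally on the past, each sampled term has mean $J(\theta_{k+1})^\T h_{k+1}-J(\theta_k)^\T h_k$.

After division by $p_i$, the two parts of \eqref{e:split} have second moments at most
\[
2\|h_{k+1}\|^2\|J(\theta_{k+1})-J(\theta_k)\|_\F^2\le2(B_0B_2\eta)^2,\qquad
2\|h_{k+1}-h_k\|^2\|J(\theta_k)\|_\F^2\le2(LB_1^2\eta)^2 .
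\]
By Minkowski's inequality, their sum has second moment at most $2\Lambda^2\eta^2$. The error is thus a martingale with fewer than $b$ increments, each of variance at most $2\Lambda^2\eta^2/b$. \qed

\subsection{Proof of Theorem \ref{t:upper}.}
Put $g_k=\nabla\cL(\theta_k)$. Each $\theta_k$ at which a step is taken lies within $r=(b-1)\eta$ of $\bar\theta$. The choice of $b$ gives $r\le\sqrt m\,\eta$ and $r^2\le\eps/(4LB_1B_2)$. Lemmas~\ref{l:cache} and~\ref{l:var} yield
\[
\E\|v_k-g_k\|\le\sqrt2\Lambda\eta+LB_1\Big(\frac{B_1r}{\sqrt m}+\frac{B_2r^2}2\Big)\le\Big(\frac{\sqrt2}{10}+\frac1{10}+\frac18\Big)\eps\le0.37\eps .
\]
For $v\neq0$ we have $\langle g,v\rangle/\|v\|\ge\|g\|-2\|v-g\|$. Smoothness therefore gives
\[
\cL(\theta_{k+1})\le\cL(\theta_k)-\eta\|g_k\|+2\eta\|v_k-g_k\|+\Lambda\eta^2/2,
\]
and this also holds when $v_k=0$. Summing over $K\ge50\Lambda\Delta/\eps^2$ steps,
\[
\E\|\nabla\cL(\hat\theta)\|\le\frac\Delta{\eta K}+0.74\eps+0.05\eps\le\eps .
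\]
An epoch costs $2N+2b(b-1)\le6N$ queries. The total is at most $6N+300N\Lambda\Delta/(b\eps^2)$, which gives the stated bound. The stored objects are the sketch, $Z$, $J(\bar\theta)Z$ and a bounded number of vectors in $\R^s$ and $\R^{Nd}$. For the bound on $\mathcal Q$, run the algorithm with accuracy $\eps/2$ and apply Markov's inequality. \qed

\subsection{Proof of Lemma \ref{l:chain}.}
(i) The support of $\chi_t$ lies in $\{R_t\le1/3\}$. For $t<t'$ we have $R_t+R_{t'}\ge\varphi(a_t)+1-\varphi(a_t)=1$, so these sets are disjoint.

A nonnegative function $g$ on $\R$ with $|g''|\le C$ satisfies $g'^2\le2Cg$. Applied to $\varphi$ and $1-\varphi$, this gives $\|\nabla_aR_t\|^2\le CR_t$. The Hessian of $R_t$ in $a$ is diagonal with bounded entries. Hence $\chi_t$ has bounded first and second derivatives in $a$. The bounds pass to $x$ by the chain rule, because $a_j$ depends only on $x_j$. In the last assertion, $R_t$ vanishes on a neighborhood.

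(ii) Drop the index $t$, and write $V=V(x)$ and $\pi=\pi(x)$. We have $\nabla a=(u-a\pi)/V$. All vectors lie in the span of $u$ and $x$, so we may assume that $q=2$ and that $u$ is fixed. As $\|x\|\to\infty$, the norm $\|\pi-\beta\nabla a\|$ tends to $1$ uniformly in $\beta\in[5,B]$. By compactness, it remains to exclude zeros.

At a zero, $(1+\beta a/V)\pi=(\beta/V)u$. Thus $\pi=au$ and $V^{-2}=1-a^2$, so $a=\beta(1-a^2)^{3/2}$. This forces $a>0$. For $0<a\le0.8$ the right side is at least $5\cdot0.216>1$, a contradiction. \qed

\subsection{Proof of Lemma \ref{l:dec}.}
The functions $\omega(10(y-w))$ are supported in disjoint balls of radius $\sqrt2/10$. The second term of $\Phi$ therefore has value, gradient and Hessian at most $Cc_0$, and it is supported where $\|\zeta\|^2+\|y\|^2\le8$. On that set the Hessian of the first term is at least $I/27$. Everywhere, the first term is at least $1$ and has gradient and Hessian at most $1$. This proves the first assertion for small $c_0$.

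If $\|y-w\|\le1/10$, only the term of $w$ is present, and its weight is one. Differentiation gives the stated formula with
\[
\xi=(1+\|\zeta\|^2+\|y\|^2)^{-1/2}+2c_0\gamma'(\|\zeta\|^2-1)\langle\kappa(w),\zeta\rangle .
\]
The first summand lies between $1/(3+\|\zeta\|)$ and $1$. The second vanishes unless $1<\|\zeta\|<\sqrt2$, and for small $c_0$ it is at most $1/10$ in absolute value. \qed

\subsection{Proof of Lemma \ref{l:lock}.}
By its definition, $0\le\psi\le2$, $0\le\psi'\le1$ and $|\psi''|\le C/\delta$. Also $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[\nu\delta,1]$, and $\psi\ge1/2$ on $[1,\infty)$. With $\zeta=z/\delta$,
\[
\nabla\beta_t=u_t-\frac\zeta{2\sqrt{\nu^2+\|\zeta\|^2}},\qquad\langle u_t,\nabla\beta_t\rangle\ge\frac12,\qquad\|\nabla^2\beta_t\|\le\frac C\delta .
\]

(i) We have $f(0)\le T+6$ and $f\ge T-K_0T-60$. The function $S_0$ is a sum over blocks, so its gradient is at most $C\sqrt T$ and its Hessian is at most $C$. Near each point at most one $\chi_t$ is nonzero. Hence $S-S_0$ has gradient at most $C$ and Hessian at most $C/\delta$.

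(ii) Write $f=\sum_tV(x_t)-U(a,z,r)$. Then
\[
\nabla_{x_j}f=\pi(x_j)-(\partial_{a_j}U)\nabla_{x_j}a_j,\qquad|\partial_{a_j}U-K_0\Gamma'(a_j)|\le C_1 .
\]
By Lemmas~\ref{l:chain}(i) and~\ref{l:dec}, the absolute constant $C_1$ does not depend on $K_0$. Take $K_0\ge C_1+5$.

Suppose some $a_j$ lies in $[0.7,0.8]$. Then $\Gamma'(a_j)=1$, so $5\le\partial_{a_j}U\le2K_0$ and Lemma~\ref{l:chain}(ii) applies.

Otherwise let $t$ be the first index with $a_t<0.7$. It exists because a key is missed. On a neighborhood, $\chi_t=1$ and all other $\chi_j$ vanish. There are three cases.

\emph{Case 1: $\|r-e_t\|\ge1/20$.} Here $\nabla_rf=\pi(r-e_t)+\delta A^\T\nabla_y\Phi$ has norm at least $1/21-4\delta\ge1/50$.

\emph{Case 2: $\beta_t(z)\ge1$.} Here $\partial_{a_t}U=K_0\Gamma'(a_t)+10\psi(\beta_t)\in[5,K_0+20]$, and Lemma~\ref{l:chain}(ii) applies.

\emph{Case 3: $\|r-e_t\|<1/20$ and $\beta_t(z)<1$.} Now $\|y-(w_t+Ae_t)\|\le1/10$. By \eqref{e:data} and Lemma~\ref{l:dec},
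\[
\nabla_zf=\xi\zeta-c_0\omega(\zeta)u_t-10(2+a_t)\psi'(\beta_t)\nabla\beta_t .
\]
If $\beta_t\ge\nu\delta$, then $\psi'=1$ and $\langle u_t,\nabla_zf\rangle\le2-5=-3$. If $\|\zeta\|\le6\nu$, then $\langle u_t,\nabla_zf\rangle\le6\nu-c_0=-6\nu$. If neither holds, then
\[
\langle u_t,\zeta\rangle<\nu+\tfrac12(\nu+\|\zeta\|)\le\tfrac34\|\zeta\| .
\]
Moreover, $\nabla_zf=\xi'\zeta-\xi''u_t$ with $\xi'\ge\xi$ and $\xi''\ge0$. Therefore
\[
\|\nabla_zf\|^2\ge\xi'^2\|\zeta\|^2-\tfrac32\xi'\xi''\|\zeta\|+\xi''^2\ge\tfrac7{16}\xi'^2\|\zeta\|^2\ge\frac7{64}\Big(\frac{6\nu}{3+6\nu}\Big)^2 .
\]

(iii) Near a point that misses $u_t$, we have $a_t<1/2$ and $\beta_t<0$. So $\Gamma(a_t)=\varphi(a_t)=\psi(\beta_t)=0$ there. These three quantities vanish everywhere when $u_t=0$. The only other occurrence of $u_t$ is in the factor $2+a_t$, which multiplies $\psi(\beta_t)$. Finally, $\varphi(a_t)=0$ implies $R_j\ge1$ for $j>t$. \qed

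\subsection{Proof of Lemma \ref{l:real}.}
Since $\alpha^2=\lambda\rho\delta$, we have $\cL(\theta)=\lambda\rho f(\theta/\rho)$. Lemma~\ref{l:lock} gives the gradient lower bound and a gap of at most $C\lambda\rho T\le C$.

From $1\le T\le\delta/(\lambda^2q)$ we get $\alpha\le1$ and $\lambda\sqrt T\le1$. By Lemma~\ref{l:dec}, $F$ is convex, with gradient at most $3$ and Hessian at most $2$.

It remains to bound the entries of $Y$ as functions of $\theta$. An entry of $Y^0$ has gradient at most $C\lambda\sqrt{T/D}\le C/\sqrt D$ and Hessian at most $C\lambda/(\rho\delta\sqrt D)\le C/\sqrt D$. An entry of $Y^1$ is linear, with gradient at most $\alpha\sqrt{2q/D}/(\rho\delta)=\sqrt{2/D}$. For an entry of $Y^2$, both derivatives are at most $C/\sqrt D$ by hypothesis. \qed

\subsection{Proof of Lemma \ref{l:code}.}
Let $g=\lfloor D/2\rfloor$, and draw uniform matrices $G_1\in\mathbb F_2^{D\times g}$ and $G_2\in\mathbb F_2^{q\times g}$. At most $2^{0.29D}$ binary vectors of length $D$ have weight at most $D/20$.

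The probability that $G_1v$ has weight at most $D/20$ for some $v\neq0$ is thus at most $2^{g+0.29D-D}\le2^{-0.21D}$. The probability of a nontrivial linear relation among the rows of $G_2$ and at most $D/20$ rows of $G_1$ is at most $2^{q+0.29D-g}\le2^{1/2-0.11D}$. For $D\ge20$ these bounds sum to less than one.

Fix matrices that avoid both events. Convert $G_1v$ and $G_2v$ to normalized sign vectors $w$ and $\kappa(w)$. Distinct codewords have squared distance at least $4/20>(2/5)^2$. Linearly independent forms of a uniform $v$ are independent and uniform, which gives the last property. \qed

\subsection{Proof of Lemma \ref{l:hide}.}
Fix the randomness of the algorithm, and count its output as query $Q+1$. We define a simulated run. Key $t$ is \emph{closed} as long as earlier answers have used at most $n_0$ of its shares. Each query is answered with all closed keys replaced by zero.

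Fix $t$ and a query number $k$, and condition on the keys and shares of the other stages. If key $t$ is closed at query $k$, this query has been computed by reading at most $n_0$ shares of stage $t$. Apply the definition of hiding to $\pi(x_t)$ and to $z/\|z\|$. The probability that key $t$ is closed and is hit by query $k$ is at most $2p$.

So, except with probability $2(Q+1)Tp$, no query hits a closed key. In that case the simulated and true runs agree, by induction on the query number. Each answer uses at most one share, and $Q<(n_0+1)T$. Hence some key is still closed at the end, and the output misses it. \qed

\subsection{Proof of Theorem \ref{t:lower}.}
\emph{The second term, for $N\ge1/\lambda$.} Take $d=4$, so that $D=N$. Set $q=\lceil40\log N\rceil$ and $\delta=\lambda^{1/2}q^{3/4}$. For small $c$, the hypotheses give $q\le N/10$ and $\delta\le1/200$. By \eqref{e:scale},
\[
\rho=\sqrt\alpha,\qquad1\le T=\lfloor\lambda^{-3/2}q^{-1/4}\rfloor\le N^{3/2}.
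\]
Use the codebook $\mathcal C_N\times\{0\}$ with the labels of Lemma~\ref{l:code}. Let $A=0$ and $e_t=0$. Draw the $w_t$ independently and uniformly from the codebook, and put $u_t=\kappa(w_t)$.

By Lemma~\ref{l:chain}(i), each coordinate of $y$ has gradient and Hessian at most $C/\sqrt N$. Since $\rho^2/\alpha=1$ and $\rho/\alpha\ge1$, Lemma~\ref{l:real} applies.

The shares are the first $N$ coordinates of $w_t$. Condition on any outcome of $n_0=\lfloor N/20\rfloor$ adaptive reads. By Lemma~\ref{l:code} the key is still uniform on $\mathcal U$, so by \eqref{e:hoef} it is $(n_0,e^{-q/8})$-hidden. The two properties in Lemma~\ref{l:hide} follow from Lemmas~\ref{l:lock}(iii) and~\ref{l:chain}(i).

An algorithm with $Q<(n_0+1)T$ queries thus returns an $\eps$-stationary point with probability at most $2N^4e^{-q/8}\le2/N<1/2$, averaged over the instance. Hence
\[
\mathcal Q(N,\eps)\ge NT/20\ge cN\eps^{-3/2}\log^{-1/4}(2N).
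\]

\emph{The first term, for $N\le\lambda^{-2}$.} This part adapts the weak hiding of \cite{ptj}. Take $d=1$, $\rho=\lambda\sqrt N$ and $T=\lfloor1/(\lambda\rho)\rfloor\ge1$, and let $q$ be large. Draw independent uniform shares $w_{t,i}\in\mathcal U$. Put $\sigma_t=N^{-1/2}\sum_iw_{t,i}$ and $u_t=\sigma_t/\|\sigma_t\|$, with an arbitrary unit vector if $\sigma_t=0$. There is no variable $z$ or $r$. Define
\[
f_i(x)=S_0-10\sqrt N\sum_t\chi_t\langle w_{t,i},\pi(x_t)\rangle,\qquad
Y_i(\theta)=\frac{\lambda\rho}{\sqrt N}f_i(\theta/\rho),\qquad F(Y)=\frac1{\sqrt N}\sum_iY_i .
\]
By Lemma~\ref{l:chain}(i), $\|\nabla f_i\|\le C(\sqrt T+\sqrt N)\le C/\lambda$ and $\|\nabla^2f_i\|\le C\sqrt N$. So the instance is balanced up to an absolute factor.

The mean of the $f_i$ is $f=S_0-10\sum_t\|\sigma_t\|\chi_ta_t$. Suppose all $\|\sigma_t\|$ lie in $[1/2,2]$. Then $f(0)-\inf f\le CT$, so $\cL$ has gap at most $C$. Write $f=\sum_tV(x_t)-U(a)$, and consider a point that misses a key.
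\begin{itemize}
\item If some $a_j\in[0.7,0.8]$, then $5\le\partial_{a_j}U\le2K_0$ for large $K_0$.
\item Otherwise, the first $t$ with $a_t<0.7$ has $\partial_{a_t}U=K_0\Gamma'(a_t)+10\|\sigma_t\|\in[5,K_0+20]$.
\end{itemize}
In both cases Lemma~\ref{l:chain}(ii) gives $\|\nabla\cL\|\ge c\lambda$.

We next check hiding. A sum $H$ of $k\ge1$ independent signs satisfies $\E e^{H^2/(4k)}\le\sqrt2$. So a sum of $k$ shares has norm above $2\sqrt k$ with probability at most $2^{q/2}e^{-q}\le e^{-q/2}$. Also, $\|\sigma_t\|^2$ is an average of $q$ independent nonnegative variables with mean $1$ and second moment at most $3$. The standard lower-tail bound for such variables gives $\Pr(\|\sigma_t\|<1/2)\le e^{-q(3/4)^2/6}\le e^{-q/11}$.

Let a procedure read $n_0=\lfloor N/256\rfloor$ distinct shares and name $v$. The shares read are independent and uniform, and the unread shares are independent of them. The read part of $\sigma_t$ has norm at most $1/8$, except with probability $e^{-q/2}$. By Hoeffding's inequality, the unread part has inner product below $1/8$ with $v$, except with probability $e^{-q/128}$. If both bounds hold and $\|\sigma_t\|\ge1/2$, then $\langle u_t,v\rangle<1/2$. Thus the key is $(n_0,3e^{-q/128})$-hidden.

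The two properties in Lemma~\ref{l:hide} hold as before. Let $Q<(n_0+1)T$. For large $q$, all $\|\sigma_t\|$ lie in $[1/2,2]$ with probability at least $7/8$, and the output hits all keys with probability at most $1/4$. A successful algorithm would hit all keys with probability at least $7/16$. Hence $\mathcal Q(N,\eps)\ge NT/256\ge c\sqrt N\eps^{-2}$.

Finally, for $N<1/\lambda$ the second term of the theorem is at most $C$ times the first. For $N>\lambda^{-2}$ the first is at most $C$ times the second. In between, both bounds hold. \qed

\subsection{Proof of Theorem \ref{t:op}.}
For the upper bound take $m=\infty$. The Frobenius bound (A$_3$) is then used only for the second part of \eqref{e:split}. Subtract $J_i(\bar\theta)^\T(h_{k+1,i}-h_{k,i})$ from the numerator in \eqref{e:v}, and add the exact sum $J(\bar\theta)^\T(h_{k+1}-h_k)$ to $v_{k+1}$. This needs no queries and preserves the mean. In the variance bound, $\|J(\theta_k)\|_\F$ is replaced by $\|J(\theta_k)-J(\bar\theta)\|_\F\le(b-1)\eta\le1$. So Lemma~\ref{l:var} and the query bound of Theorem~\ref{t:upper} still hold.

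For the lower bound, the separable instance is unchanged. In the coupled instance keep the key length $q=\lceil40\log N\rceil$, but use the scales
\[
\alpha=\lambda,\qquad\rho=\delta=\sqrt\lambda,\qquad T=\lfloor\lambda^{-3/2}\rfloor .
\]
Then $Y^1=E_q(\rho z)$ is linear in $\theta$, with operator norm one. All other estimates in the proof of Lemma~\ref{l:real} remain valid, since $\alpha^2=\lambda\rho\delta$, $\rho\delta=\lambda$ and $\rho^2=\alpha\le1$. The hiding argument gives $\mathcal Q_\op\ge NT/20$ for every $N\ge1/\lambda$. Combine the two ranges as before. \qed

\subsection{Proof of Lemma \ref{l:hash}.}
Reading one sample reveals $nd/4$ bits, and $Pnd/4\le D/8$. So each tree has at most $2^{D/8+1}$ nodes. A node is labeled by a sample index or by a subset of $\mathcal U$, with at most $2^{2^q}$ choices in either case. Put $H=\lceil2^{D/4}\rceil$. Since $2^q\le2D^{28}$, for large $D$ the number of strategies is at most
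\[
2^{D^2\cdot2^{D/8+1}\cdot2^q}\le2^H .
\]

Choose all values of $\kappa_*$ independently and uniformly. Fix $\Sigma$, $w$ and $W$. The probability that $\kappa_*(w,l)\in\Sigma(l,W)$ for at least $D^2/16$ addresses is at most $2^{D^2}\cdot2^{-32D^2/16}=2^{-D^2}$. There are $2^{nD}$ tables and $n\le D-2$. Hence $\Sigma$ exposes $w$ with probability at most $2^{-2D}$.

For fixed $\Sigma$, this event depends only on $\kappa_*(w,\cdot)$, so the events for different $w$ are independent. The probability that some strategy exposes $H$ codewords is therefore at most $2^H\cdot2^{DH}\cdot2^{-2DH}<1$. \qed

\subsection{Proof of Lemma \ref{l:table}.}
(i) By Lemma~\ref{l:code}, the signs of a uniform codeword are uniform and pairwise independent. So $\E\langle w^j,w^{j'}\rangle^2=1/D$ for $j\ne j'$. By \eqref{e:par}, $\E\|W^\T W-I\|_\F^2\le n^2/D\le1/4$. Markov's inequality gives $\Pr(\|W\|_\op>2)\le1/36$.

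(ii) The codewords exposed by $\Sigma_{\sigma,j}$ form a fixed subset of $\mathcal C_D$. By Lemma~\ref{l:hash}, its density is at most $2^{-D/5}$. The columns are independent. Hence the probability that, for some $\sigma$, at least $n/16$ indices $j$ have $w^j$ exposed by $\Sigma_{\sigma,j}$ is at most
\[
2^{nD/200}\cdot2^n\cdot2^{-nD/80}\le1/32 .
\]
Outside this event, fix any $\sigma$. Exposed columns account for at most $1/16$ of the pairs $(j,l)$. For every other column, fewer than $1/16$ of the addresses satisfy the inclusion. \qed

\subsection{Proof of Theorem \ref{t:mem}.}
\emph{The instance.} Take $\delta=\sqrt{q/n}\le1/200$. By \eqref{e:scale} and \eqref{e:par},
\[
\rho/\alpha=\sqrt n,\qquad T=\lfloor\lambda^{-2}(qn)^{-1/2}\rfloor\ge4,\qquad Tq\le D/200 .
\]
Lemma~\ref{l:code}, applied with length $4q$ and key length one, gives a code $\mathcal C_{4q}$ of size $2^{2q}\ge D^22^q$. Fix an injection $\iota:[D^2]\times\{\pm1\}^q\to\mathcal C_{4q}$. The codebook consists of the vectors
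\[
\big(w,\ E_{4q}\,\iota(l,\mu)\big),\quad w\in\mathcal C_D,\qquad\text{with label }\mu\odot\kappa_*(w,l),
\]
where $\odot$ is the entrywise product. This fixes $F$.

Draw $W$ as in Lemma~\ref{l:table}. For each stage, independently draw a uniform \emph{instruction} $(j_t,l_t,\mu_t)\in[n]\times[D^2]\times\{\pm1\}^q$. Let $\mathbf e_j$ be the $j$th coordinate vector of $\R^n$, and set
\[
A=\begin{pmatrix}W&0\\0&E_{4q}\end{pmatrix},\qquad w_t=0,\qquad e_t=\big(\mathbf e_{j_t},\iota(l_t,\mu_t)\big),\qquad u_t=\mu_t\odot\kappa_*(w^{j_t},l_t).
\]
The map $y=Ar$ is linear, and the rows of $A$ have norm at most $\sqrt{n/D}$. So \eqref{e:data} holds and Lemma~\ref{l:real} applies whenever $\|W\|_\op\le2$. The dimension is $s=Tq+n+5q\le Nd$.

\emph{The simulated run.} Suppose the algorithm makes $Q$ queries, with $Q+1\le PT/2$. In particular, $Q+1\le D^2$. Fix its random string, and count its output as query $Q+1$.

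We define a simulated run and times $\tau_t$ together. Let $\tau_0=0$. Let $\tau_t$ be the number of the first query after $\tau_{t-1}$ that hits $u_t$, or $\infty$ if there is none. A query with number $\tau_{t-1}\le k<\tau_t$ is answered with $u_t,\dots,u_T$ replaced by zero. From $\tau_T$ on, the answers are exact.

By Lemma~\ref{l:lock}(iii), an answer with $\tau_{t-1}\le k<\tau_t$ is determined by the query and
\begin{equation}\label{e:dep}
u_1,\dots,u_{t-1},\qquad e_1,\dots,e_t,\qquad\text{the rows of $W$ owned by the queried sample}.
\end{equation}

Call $u_t$ \emph{guessed} if a query with number at most $\tau_{t-1}$ hits it. By \eqref{e:dep}, these queries and $\tau_{t-1}$ are determined by $W$ and the first $t-1$ instructions. Given these data, $u_t$ is uniform on $\mathcal U$, because $\mu_t$ is uniform. By \eqref{e:hoef} and \eqref{e:par}, some key is guessed with probability at most $2T(Q+1)e^{-q/8}\le1/32$.

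If no key is guessed, every key replaced by zero is missed by the query concerned. The simulated and true runs then agree. In that case the output can hit $u_T$ only if $\tau_T\le Q+1$.

\emph{Short stages.} Call stage $t$ \emph{short} if $\tau_t<\infty$ and $\tau_t-\tau_{t-1}\le P$. When $\tau_{t-1}<\infty$, let the summary $\sigma$ consist of:
\begin{itemize}
\item the numbers $t$ and $\tau_{t-1}$;
\item the state just before query $\tau_{t-1}$, or the initial state if $t=1$;
\item the first $t-1$ instructions and keys, and the vector $\mu_t$.
\end{itemize}
It can be encoded in $4mD+3Tq+Cq\le5mD\le nD/200$ bits.

For each possible $\sigma$ and each $j\in[n]$, define a strategy $\Sigma_{\sigma,j}$ as follows. At address $l$, form $e_t$ from $(j,l,\mu_t)$ and restart the algorithm from the stored state. Answer its queries, up to number $\tau_{t-1}+P-1$ or until it stops, with $u_t,\dots,u_T$ replaced by zero. By \eqref{e:dep}, this reads at most $P$ samples. Return the set of all $u\in\mathcal U$ such that $\mu_t\odot u$, taken as key $t$, is hit by one of the queries numbered $\tau_{t-1}+1,\dots,\tau_{t-1}+P$.

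By \eqref{e:hoef} and \eqref{e:par}, this set has density at most $2Pe^{-q/8}\le2^{-32}$. The family of strategies does not depend on the random table or instructions, so Lemma~\ref{l:table} applies to it.

For the actual summary and instruction, the restarted run makes the same queries as the simulated run, up to and including the first hit of $u_t$ after $\tau_{t-1}$. So if stage $t$ is short, then
\[
\kappa_*(w^{j_t},l_t)\in\Sigma_{\sigma,j_t}(l_t,W).
\]
Now fix a table that satisfies Lemma~\ref{l:table}(ii), and condition on the first $t-1$ instructions and on $\mu_t$. This determines $\tau_{t-1}$ and $\sigma$, and leaves $(j_t,l_t)$ uniform. Hence stage $t$ is short with probability at most $1/8$.

\emph{Conclusion.} If $\tau_T\le Q+1\le PT/2$, at least $T/2$ stages are short. For a table as above, Markov's inequality bounds the probability of this by $1/4$. The true output therefore hits all keys with probability at most
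\[
\frac1{32}+\frac1{32}+\frac14=\frac5{16}.
\]
This holds for every random string. By Lemmas~\ref{l:table}(i) and~\ref{l:real}, a successful algorithm hits all keys with probability at least $31/64$, a contradiction. Thus
\[
Q>\frac{PT}2-1\ge\frac{PT}4\ge\frac{cN}{\lambda^2n^{3/2}\sqrt q}\ge\frac{cN}{\eps^2m^{3/2}\sqrt{\log(Nd)}}.
\]
\qed

\subsection{Proof of Corollary \ref{c:mem}.}
For (i), the hard instance has $s\le Nd$, so Theorem~\ref{t:mem} applies with $m=\operatorname{polylog}(Nd)$. For (ii), the query budget is $O(N\eps^{-2}/\sqrt X)$. Take $m=c'(X/\log(Nd))^{1/3}$, which satisfies \eqref{e:range} for large $X$. If the constant $c'$ is small enough, the lower bound of Theorem~\ref{t:mem} exceeds the budget. \qed

\end{document}
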